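# A Short Proof of the Fairness Properties of the αPF-VDS Allocation Mechanism for α ≥ 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** The αPF-VDS mechanism of Khamse-Ashari, Lambadaris, Kesidis, Urgaonkar and Zhao allocates divisible resources on heterogeneous servers to weighted users with linear demands and placement constraints. Their main theorem gives sharing incentive and envy-freeness for α ≥ 1, and Pareto optimality for α = 1. Here envy refers to resources on servers that the envious user may use. The original proof works through the Karush–Kuhn–Tucker (KKT) conditions of the servers. We give a shorter proof without multipliers, in which both fairness properties follow from one inequality about handing the resources of some users over to another. The same proof covers all increasing, strictly concave, continuously differentiable server utilities $g$ for which $zg'(z)$ is non-increasing. When weights are arbitrary, a two-user example shows that this condition is necessary for either property to hold on every instance. We also give a multiplier-free proof of bottleneck fairness.

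## 1 Introduction

The servers of a computing cluster are shared by users whose tasks need several resources at once, in proportions that vary from user to user. An allocation is commonly judged by whether (a) each user does at least as well as under a static split of the cluster, (b) no user prefers the resources of another, and (c) no user can gain unless another loses. These properties are called sharing incentive, envy-freeness and Pareto optimality. We first recall what is known about them.

For a *single resource pool*, Dominant Resource Fairness [1] achieves all three by applying max-min fairness to the users' dominant shares. Joe-Wong et al. [2] replace max-min fairness with α-proportional fairness [3], so that some equality can be traded for utilization.

With *heterogeneous servers and placement constraints*, a user's dominant resource depends on the server. Per-Server Dominant Share Fairness (PS-DSF) [4] therefore lets each server measure the users by its own virtual dominant shares (VDS). Khamse-Ashari et al. [5] apply α-proportional fairness to these shares and call the result αPF-VDS. Their main theorem [5, Theorem 3] establishes (a) and (b) for every α ≥ 1, and (c) for α = 1.

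The only *proof of this theorem* that we know is the original one. It attaches multipliers to the capacity and non-negativity constraints, and then eliminates them using stationarity and complementary slackness. This is done once for sharing incentive and, differently, for envy-freeness. However, αPF-VDS is defined by an inequality that holds against every alternative allocation. We show that it is enough to substitute one kind of alternative into that definition.

### 1.1 Contributions

- We derive a *hand-over inequality* directly from the definition of αPF-VDS with α ≥ 1 (Section 3.1).
- We obtain the main theorem of [5]. Handing over a whole server gives sharing incentive, and handing over one user's resources gives envy-freeness on eligible servers (Section 3.2).
- We observe that the same proof handles all server utilities with $zg'(z)$ non-increasing, including the extended class of [5] with exponents at least 1. For arbitrary weights, we show that this condition cannot be relaxed (Section 3.3).
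- We reprove, without multipliers, the results of [5] on servers that have a bottleneck resource or are time-shared (Section 3.3).

No result from the literature is used in the proofs. Our statements apply to every allocation that satisfies the relevant definition. We do not address existence, the limit α → ∞, or the algorithms of [5].

### 1.2 Related Work

**Proofs through multipliers.** The closest work is [5], and three ideas in our proof come from it. The first is to look at the user with the smallest share at each server and then sum over servers. The second is to compare the shares of an envious user and the user it envies. The third is to exploit the monotonicity of $zg'(z)$. Multipliers are also used by Bonald and Roberts [6] to prove sharing incentive for proportional fairness on one pool. Eckart, Psomas and Verma [7] use them to prove proportionality of normalized $p$-means, $p\le0$, for additive valuations.

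**Proofs through transfers.** Testing an optimal allocation against a transfer between users is a familiar method for Nash welfare; see Caragiannis et al. [8]. So is testing the proportional fairness inequality [9] against an allocation that gives everything to one party; see, for example, Fain, Munagala and Shah [10]. In cake-cutting, Segal-Halevi and Sziklai [11] call a function *hyper-concave* when $zg'(z)$ is decreasing. They show that maximizing such a function of the normalized values yields proportionality. These works concern a single objective, whereas each server in [5] has its own. Our contribution is the inequality that gives both fairness properties in this setting.

## 2 Model and background work

We use the model of [5]. There are finitely many users, servers and divisible resources. Server $i$ has a capacity vector $\mathbf c_i\ge0$ and a nonempty set $\mathcal N_i$ of eligible users. User $n$ has a weight $\phi_n>0$ and a nonzero per-task demand vector $\mathbf d_n\ge0$. Vector inequalities are componentwise. With a bundle $\mathbf a$ of resources, user $n$ can run

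$$U_n(\mathbf a):=\max\{t\ge0: t\,\mathbf d_n\le\mathbf a\}$$

tasks. For $n\in\mathcal N_i$ we put $\gamma_{n,i}:=U_n(\mathbf c_i)$, which is assumed positive. For $n\notin\mathcal N_i$ we put $\gamma_{n,i}:=0$. Each user is eligible for at least one server.

Let $x_{n,i}$ be the number of tasks of user $n$ on server $i$, and let $x_n:=\sum_i x_{n,i}$. An allocation $\mathbf x$ is *feasible* if each vector $\mathbf x_i=[x_{n,i}]$ lies in

$$X_i:=\Big\{\mathbf y_i\ge0:\ \sum_n y_{n,i}\mathbf d_n\le\mathbf c_i,\quad y_{n,i}=0\text{ for }n\notin\mathcal N_i\Big\}.\tag{1}$$

### 2.1 Fairness properties

A feasible allocation satisfies *sharing incentive* if every user $n$ does at least as well as with a fraction $\phi_n/\sum_m\phi_m$ of each server:

$$x_n\ge\frac{\phi_n}{\sum_m\phi_m}\sum_i\gamma_{n,i}.\tag{2}$$

It is *envy-free* if, for all users $n$ and $m$,

$$x_n\ge\frac{\phi_n}{\phi_m}\sum_{i:\,n\in\mathcal N_i}U_n(x_{m,i}\mathbf d_m).\tag{3}$$

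It is *Pareto optimal* if no feasible allocation raises some total $x_n$ without lowering another.

The restriction to eligible servers in (3) is not written out in [5], but it is necessary. For instance, take two single-resource servers of capacities 1 and 2, and two users with unit weights and demands, each confined to its own server. The users receive 1 and 2 tasks, so the first would envy resources that it cannot use. The proof in [5] makes the same restriction implicitly, since it applies the optimality condition of $n$ at a server that serves $m$. Under exactly that hypothesis, we prove the inequality of [5] for the whole bundle of $m$.

### 2.2 The αPF-VDS mechanism

The weighted VDS of a user $n\in\mathcal N_i$ at server $i$, or its *share* for short, is

$$s_{n,i}:=\frac{x_n}{\phi_n\gamma_{n,i}}.$$

This quantity is written $\tilde s_{n,i}$ in [5].

**Definition 1** ([5, Definition 6]). A feasible allocation with all $x_n>0$ satisfies *αPF-VDS* if, for every server $i$ and every $\mathbf y_i\in X_i$,

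$$\sum_{m\in\mathcal N_i}h_i(s_{m,i})\,\frac{\phi_m}{x_m}\,(y_{m,i}-x_{m,i})\le0,\tag{4}$$

where $h_i(z)=z^{1-\alpha}$.

In [5] the coefficient of $y_{m,i}-x_{m,i}$ is written $1/(\gamma_{m,i}s_{m,i}^\alpha)$, which is the same number. We keep the index on $h_i$ because Section 3.3 allows a different function at each server.

## 3 A hand-over approach to fairness

### 3.1 The hand-over inequality

For α ≥ 1, the function $h_i$ is positive and non-increasing. This lets us remove it from (4) whenever resources pass to a user whose share is no larger than the shares of the donors.

**Lemma 1.** *Suppose that (4) holds at server $i$ with $h_i$ positive and non-increasing. Let $n\in\mathcal N_i$ and $S\subseteq\mathcal N_i$ satisfy $s_{n,i}\le s_{m,i}$ for all $m\in S$; the set $S$ may contain $n$. If server $i$ can feasibly remove all tasks of the users in $S$ and then add $t$ tasks of user $n$, then*

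$$\phi_n\frac{t}{x_n}\le\sum_{m\in S}\phi_m\frac{x_{m,i}}{x_m}.\tag{5}$$

*Proof.* Substituting the resulting vector $\mathbf y_i$ into (4) gives

$$h_i(s_{n,i})\,\phi_n\frac{t}{x_n}\le\sum_{m\in S}h_i(s_{m,i})\,\phi_m\frac{x_{m,i}}{x_m}.$$

Bound each $h_i(s_{m,i})$ above by $h_i(s_{n,i})$, and cancel this factor. ∎

### 3.2 The properties of the αPF-VDS mechanism

The following is the main theorem of [5].

**Theorem 1.** *Let $\mathbf x$ satisfy αPF-VDS with α ≥ 1.*

*(a) The allocation satisfies sharing incentive.*

*(b) The allocation is envy-free. Moreover, if $n$ is eligible for at least one server that runs tasks of $m$, then*

$$x_n\ge\frac{\phi_n}{\phi_m}\,U_n(x_m\mathbf d_m).\tag{6}$$

*(c) If α = 1, the allocation is Pareto optimal.*

The proof is in the appendix. Part (a) is Lemma 1 with $S=\mathcal N_i$, and part (b) is Lemma 1 with $S=\{m\}$. These two substitutions replace the KKT system and the chain of fourteen numbered relations used in [5]. No existence theorem for multipliers is needed, and the cases α = 1 and α > 1 of envy-freeness are treated together.

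### 3.3 Extensions

**General per-server utilities.** In [5], αPF-VDS arises from a game among the servers. Let each $g_i:(0,\infty)\to\mathbb R$ be increasing, strictly concave and continuously differentiable. Define $g_i(0)$ and $g_i'(0)$ as limits, which may be infinite.

**Problem 1.** *Find a feasible $\mathbf x$ such that, for each server $i$ and with the other servers' allocations held fixed, $\mathbf x_i$ maximizes $W_i:=\sum_{m\in\mathcal N_i}\phi_m g_i(s_{m,i})$ over $X_i$.*

We record the usual first-order condition, taking care of users who receive no tasks.

**Lemma 2.** *A vector $\mathbf x_i\in X_i$ maximizes $W_i$ if and only if $g_i'(s_{m,i})$ is finite for all $m\in\mathcal N_i$ and*

$$\sum_{m\in\mathcal N_i}g_i'(s_{m,i})\,\frac{y_{m,i}-x_{m,i}}{\gamma_{m,i}}\le0\quad\text{for all }\mathbf y_i\in X_i.\tag{7}$$

*Proof.* Suppose that the derivatives are finite. Then the sum in (7) is the initial slope of $W_i$ along the segment from $\mathbf x_i$ to $\mathbf y_i$. Since $W_i$ is concave and $X_i$ is convex, $\mathbf x_i$ is a maximizer exactly when none of these slopes is positive.

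An infinite derivative can occur only for a user with $x_m=0$. In that case, move toward the point of $X_i$ with $y_{m,i}=\gamma_{m,i}/|\mathcal N_i|$ for all $m$. Either $W_i$ rises from $-\infty$ to a finite value, or its initial slope is $+\infty$. Hence $\mathbf x_i$ is not a maximizer. ∎

When all $x_n>0$, inequality (7) is (4) with $h_i(z)=zg_i'(z)$. In particular, for $g_i'(z)=z^{-\alpha}$ with α > 0, the solutions of Problem 1 are exactly the αPF-VDS allocations.

**Corollary 1.** *If $zg_i'(z)$ is non-increasing for every server $i$, then every solution of Problem 1 satisfies conclusions (a) and (b) of Theorem 1.*

*Proof.* For $z\le1$ we have $g_i'(z)\ge g_i'(1)/z$, so $g_i'(0)=\infty$. By Lemma 2, all $x_n$ are positive and (4) holds with $h_i(z)=zg_i'(z)$. Thus Lemma 1 applies, and the proofs of (a) and (b) use nothing else. ∎

This includes the utilities $g_i'(z)=(A_i/z)^{\alpha_i}+B_i/z$ with $\alpha_i\ge1$ and $A_i,B_i\ge0$ not both zero. These require a further argument in [5, Corollary 2].

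**Necessity of the condition.** Both properties can fail for α < 1 [2]. One example, given in the appendix, extends this to every utility not covered by Corollary 1.

**Theorem 2.** *Let $g$ be increasing, strictly concave and continuously differentiable, and suppose that $zg'(z)$ is not non-increasing on $(0,\infty)$. Then there is an instance with one server, two resources and two unequally weighted users in which the unique solution of Problem 1 violates both sharing incentive and envy-freeness.*

**Bottleneck resources and time-sharing.** A resource $\rho$ is a *bottleneck* at server $i$ if it is dominant there for all eligible users, that is, if $\gamma_{n,i}=c_{i,\rho}/d_{n,\rho}$ for all $n\in\mathcal N_i$. We always have $\mathbf d_n\le\mathbf c_i/\gamma_{n,i}$, and equality then holds in coordinate $\rho$. Hence the capacity constraints in (1) reduce to

$$\sum_{n\in\mathcal N_i}y_{n,i}/\gamma_{n,i}\le1.\tag{8}$$

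For a *time-shared* server, (8) replaces the capacity constraints by definition. The proof of Lemma 2 applies to such a server unchanged.

A feasible $\mathbf x$ satisfies *PS-DSF* if the following holds [4]. Whenever a feasible $\mathbf y$ has $y_n>x_n$, there are a server $i$ with $n\in\mathcal N_i$ and a user $m\in\mathcal N_i$ such that $y_{m,i}<x_{m,i}$ and $s_{m,i}\le s_{n,i}$.

**Theorem 3.** *Let the $g_i$ be any utilities allowed in Problem 1.*

*(a) If server $i$ has a bottleneck or is time-shared, then $\mathbf x_i\in X_i$ maximizes $W_i$ if and only if*

$$\sum_{m\in\mathcal N_i}\frac{x_{m,i}}{\gamma_{m,i}}=1\qquad\text{and}\qquad x_{m,i}>0\ \Rightarrow\ s_{m,i}=\min_{n\in\mathcal N_i}s_{n,i}.\tag{9}$$

*(b) If every server is of one of these kinds, the solutions of Problem 1 are exactly the PS-DSF allocations.*

*(c) If one resource $\rho$ is a bottleneck at every server, then every solution is max-min fair in the weighted amounts $b_n:=x_nd_{n,\rho}/\phi_n$. That is, no $b_n$ can be raised without lowering some $b_m\le b_n$.*

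This recovers Theorems 4 and 5 and Corollary 1 of [5]. Condition (9) appears in [4, Theorem 2] as a description of PS-DSF under time-sharing. The proof is in the appendix.

## 4 Conclusion

For α ≥ 1, the definition of αPF-VDS bounds what a user can gain by taking over the resources of users with shares at least as large as its own. Sharing incentive and envy-freeness on eligible servers are two applications of this bound. Among the utilities allowed in Problem 1, the argument works whenever $zg'(z)$ is non-increasing. For every other such utility, both properties fail on some weighted instance.

## Appendix

**Proof of Theorem 1.**

(a) Hand all of server $i$ to an eligible user $k$ with the smallest share there. Lemma 1, with $S=\mathcal N_i$ and $t=\gamma_{k,i}$, gives for every user $n$

$$\phi_n\frac{\gamma_{n,i}}{x_n}\le\phi_k\frac{\gamma_{k,i}}{x_k}\le\sum_m\phi_m\frac{x_{m,i}}{x_m}.$$

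The first inequality reads $1/s_{n,i}\le1/s_{k,i}$ if $n\in\mathcal N_i$, and its left side is zero otherwise. Sum over $i$. The right side becomes $\sum_m\phi_m$, which proves (2).

(b) Let $n\in\mathcal N_i$ and $x_{m,i}>0$. Put $\theta:=U_n(\mathbf d_m)$, so that $\theta$ tasks of $n$ fit in the resources of one task of $m$. In particular, $\gamma_{n,i}\ge\theta\gamma_{m,i}$. If (6) fails, then $x_n/\phi_n<\theta x_m/\phi_m$, and therefore

$$s_{n,i}=\frac{x_n}{\phi_n\gamma_{n,i}}<\frac{\theta x_m}{\phi_m\gamma_{n,i}}\le\frac{x_m}{\phi_m\gamma_{m,i}}=s_{m,i}.$$

Hand the resources of $m$ on server $i$ to $n$. Lemma 1, with $S=\{m\}$ and $t=\theta x_{m,i}$, gives $\theta\phi_n/x_n\le\phi_m/x_m$. This is (6), a contradiction.

Inequality (3) follows. Its right side is at most that of (6), and it is zero if $n$ is eligible for none of the servers that run tasks of $m$.

(c) For α = 1 we have $h_i\equiv1$. Summing (4) over the servers gives $\sum_n\phi_n(y_n-x_n)/x_n\le0$ for every feasible $\mathbf y$. So if some total rises, another falls. ∎

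**Proof of Theorem 2.** Choose $0<a<b$ with $ag'(a)<bg'(b)$, and put $\delta:=g'(b)/g'(a)$. Then $a/b<\delta<1$. Take one server, with both users eligible, and set

$$\mathbf c=(1+\delta,\,1+\delta),\qquad\mathbf d_1=(1,\delta),\qquad\mathbf d_2=(\delta,1),$$

$$\phi_1=\frac1{(1+\delta)a},\qquad\phi_2=\frac1{(1+\delta)b}.$$

Each user alone could run $1+\delta$ tasks. The allocation $x_1=x_2=1$ is feasible, and its shares are $a$ and $b$. Condition (7) reduces to $y_1+\delta y_2\le1+\delta$, which is the capacity constraint of the first resource. So this allocation solves Problem 1, and by strict concavity it is the only solution.

For $n=1$ and $m=2$, the right side of (3) is $\delta b/a$. For $n=1$, the right side of (2) is $(b+\delta b)/(a+b)$. Since $\delta b>a$, both exceed $x_1=1$. ∎

**Proof of Theorem 3.**

(a) Use the variables $u_m=y_{m,i}/\gamma_{m,i}$. By (8), condition (7) says that $\mathbf x_i$ maximizes the linear function $\sum_m g_i'(s_{m,i})u_m$ over the simplex $\{\mathbf u\ge0:\sum_m u_m\le1\}$. The coefficients are positive, and they are largest exactly for the users with the smallest share. The maximizers are therefore the points that place total mass 1 on those users, which is (9). Moreover, (9) forces the smallest share to be positive, so it implies the finiteness required in Lemma 2.

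(b) Suppose that (9) holds at every server, and that a feasible $\mathbf y$ has $y_n>x_n$. Then $y_{n,i}>x_{n,i}$ at some server $i$. Since (8) is tight for $\mathbf x_i$, some user $m$ has $y_{m,i}<x_{m,i}$. This user has $x_{m,i}>0$, so $s_{m,i}\le s_{n,i}$. Hence PS-DSF holds.

Conversely, suppose that (9) fails at server $i$, and let $n$ have the smallest share there. We can give $n$ either the slack in (8) or the portion of the server held by a user with a strictly larger share. This raises $x_n$ and violates PS-DSF.

(c) Here $s_{m,i}=b_m/c_{i,\rho}$, so every server ranks its eligible users by $b_m$. Fix $n$ and let $T=\{m:b_m\le b_n\}$. By (9), any server for which a member of $T$ is eligible gives all of its resource $\rho$ to members of $T$. No feasible allocation can therefore give $T$ more of $\rho$ in total. Consequently, raising $b_n$ lowers $b_m$ for some $m\in T$. ∎
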